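# Investment/consumption in illiquid markets with regime-switching: exact finiteness criterion and classical solutions for general utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon consumption problem of Gassiat, Gozzi and Pham, in which a finite Markov chain drives both the prices and the intensity of the trading times. We allow any number of stocks, any positive discount rate, and any strictly increasing concave $C^1$ Inada utility vanishing at zero. We give a necessary and sufficient condition for the value function to be finite. The same condition decides whether the Hamilton–Jacobi–Bellman system, with its boundary condition, has a nonnegative viscosity solution. For an irreducible chain and nondegenerate volatilities we find all such solutions: when they exist, they form a one-parameter family whose smallest member is the value function. For nondegenerate volatilities and any chain, a finite value function is a classical solution. If in addition the utility is strictly concave, the optimal strategy exists, is unique, has feedback form, and never exhausts a positive cash balance.

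**Key words:** optimal consumption, random trading times, regime-switching, viscosity solutions, fully nonlinear parabolic equations.

**MSC Classification (2020):** 93E20, 49L25, 35K55, 91G10.

## 1. Introduction

In many markets an investor cannot choose when to trade. Rogers and Zane [15] and Matsumoto [13] modelled this by confining the trades in Merton's problem to the jump times of a Poisson process. Gassiat, Gozzi and Pham [7, 8] let a finite Markov chain drive the trading intensity together with the drift, volatility and jumps of a single stock.

Their main theorem [7, Theorem 4.1] has two hypotheses. The utility satisfies $U(c)\le Kc^p$ for some $p\in(0,1)$. The discount rate $\rho$ exceeds a constant $k(p)$, computed as if trading were continuous and the regime always the most favourable one. The theorem identifies the value function as the only viscosity solution of the Hamilton–Jacobi–Bellman (HJB) system that satisfies a boundary condition and grows at most like the $p$-th power of wealth. Smoothness and optimal strategies are obtained there for power utility only, where the system reduces to ordinary differential equations.

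We remove both hypotheses, allow several stocks, and strengthen the conclusion. The utility is any strictly increasing concave $C^1$ Inada function with $U(0)=0$. The market and the discount rate determine a critical exponent $p^*$, defined by a finite-dimensional eigenvalue problem. The results are as follows.

- **Finiteness.** For an irreducible chain, the value function is finite if and only if $p^*\ge1$ or
$$\int_1^\infty \tilde U(s^{p^*-1})\,s^{-p^*-1}\,ds<\infty,$$
where $\tilde U$ is the conjugate of $U$ (Theorem 3.1). Theorem 3.2 gives the exact criterion for an arbitrary chain. It depends on how many critical classes the chain can visit in succession. Volatilities may be degenerate in both theorems.
- **Viscosity solutions.** In every market, a nonnegative solution exists exactly when the value function is finite, and the value function is then the smallest one (Theorem 4.1, which also contains the main theorem of [7]). For an irreducible chain and nondegenerate volatilities, we classify all nonnegative solutions without any growth assumption (Theorem 4.2). Uniqueness then holds in the class $o(r^{p^*})$, where $r$ is wealth, and fails in the class $O(r^{p^*})$.
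- **Regularity and optimal strategies.** For nondegenerate volatilities, a finite value function is a classical solution (Theorem 5.1). If $U$ is also strictly concave, there is a unique optimal strategy, given in feedback form (Theorem 5.2).

Regularity comes from reading the cash balance as a time variable. Solved for the marginal value of cash, the equation of each regime is convex and locally uniformly parabolic, so Wang's theory [16] applies.

For general utility, $C^1$ regularity and feedback policies were obtained in [3] for the model of [14]. There the price is observed only at trading times and the equation is of first order. Markets with one liquid and one illiquid stock are treated by viscosity methods in [4], and for power utility in [1, 5]. Gang and Kim [6] obtain classical solutions for a general utility of terminal wealth with Cox trading times. Their horizon is finite and there is no consumption, so their equation is semilinear.

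Under continuous trading, integral conditions on a general utility go back to [11], and well-posedness for power utility with regime-switching is characterized in [9]. Our eigenvalue argument is the Perron–Frobenius argument of risk-sensitive control [10], and the classification uses Cramér's change of measure. From [7] we take the scheme for proving dynamic programming and the estimates (2.2) and (4.3).

Section 2 sets up the model. Section 3 settles finiteness, Section 4 treats viscosity solutions, and Section 5 treats regularity and optimal strategies. Two appendices contain the dynamic programming and comparison arguments.

## 2. The market model

Let $I$ be a Markov chain on $\mathbb I_d=\{1,\dots,d\}$ with generator $Q=(q_{ij})$. Let $N$ be a Cox process with intensity $\lambda_{I_t}$, where all $\lambda_i>0$, and let $W$ be an $n$-dimensional Brownian motion independent of $(I,N)$. As in [7, Appendix A], we use the augmented filtration of $(W,I,N)$.

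The jump times of $N$ are $\tau_1<\tau_2<\cdots$, and $\tau_0=0$. Fix $\rho>0$ and write
$$\tau=\tau_1,\quad J_m=I_{\tau_m},\quad D_m=e^{-\rho\tau_m},\quad \delta=\max_i\mathbb E_i[e^{-\rho\tau}]<1,\quad \beta_i=\rho+\lambda_i-q_{ii}.$$

The price vector is $S=(1,S^1,\dots,S^n)$, with $S_0^k=1$. In regime $i$,
$$dS^k_t=S^k_t\big(b_i^k\,dt+(\sigma_i\,dW_t)^k\big),$$
and a switch from $i$ to $j$ multiplies $S^k$ by $1-\gamma_{ij}^k>0$. Put $\Sigma_i=\sigma_i\sigma_i^\top$ and $\Gamma_{ij}=\operatorname{diag}(1-\gamma_{ij}^k)$. The market is *nondegenerate* if every $\Sigma_i$ is positive definite.

*Portfolio dynamics.* A position is a vector $\xi=(x,y)\in\mathbb R_+\times\mathbb R_+^n$ of amounts held in cash and stocks. Its wealth is $|\xi|=x+\sum_ky_k$. Let $\Delta=\{|\xi|=1\}$, with vertices $e_0,\dots,e_n$.

A strategy consists of a progressively measurable consumption rate $c\ge0$ and, for $m\ge1$, of $\mathcal F_{\tau_m}$-measurable positions $\xi_{\tau_m}$ with $|\xi_{\tau_m}|=|\xi_{\tau_m-}|$. Since $W$ and $I$ do not jump at $\tau_m$, this agrees with the predictable trades of [7]. On $[\tau_m,\tau_{m+1})$ the position $\xi_t=(X_t,Y_t)$ is
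$$X_t=X_{\tau_m}-\int_{\tau_m}^tc_s\,ds,\qquad Y_t^k=Y^k_{\tau_m}S^k_t/S^k_{\tau_m}.$$
We write $R_t=|\xi_t|$. The set $\mathcal A_i(\xi)$ consists of the strategies that start from $(i,\xi)$ and keep $X\ge0$.

*The optimization problem.* The utility $U$ is continuous, strictly increasing and concave on $\mathbb R_+$, and $C^1$ on $(0,\infty)$. It satisfies $U(0)=0$, $U'(0+)=\infty$ and $U'(\infty)=0$. Its conjugate $\tilde U(\ell)=\sup_{c\ge0}[U(c)-c\ell]$ is infinite for $\ell<0$. On $(0,\infty)$ it is finite, convex and strictly decreasing, with limit $0$. The value function is
$$v_i(\xi)=\sup_{\mathcal A_i(\xi)}\mathbb E\int_0^\infty e^{-\rho t}U(c_t)\,dt.\tag{2.1}$$
We call $v$ *finite* if it is finite at every $(i,\xi)$. For any $w=(w_i)$ we set $\hat w_i(r)=\sup_{|\xi|=r}w_i(\xi)$.

The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. In Sections 2 and 3 they do not depend on $U$.

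The constraints are linear, so $v_i$ and $\hat v_i$ are concave and nondecreasing, and $v_i(k\xi)\le kv_i(\xi)$ for $k\ge1$. Jensen's inequality for the measure $\rho e^{-\rho t}dt$ gives
$$\int_0^\tau e^{-\rho t}U(c_t)\,dt\le \frac{U(\rho x)}\rho\quad\text{whenever }\int_0^\tau c_t\,dt\le x.\tag{2.2}$$
If $j$ is accessible from $i$, including the case $j=i$, then
$$\mathbb P_i\big(\tau\le1,\ I_\tau=j,\ \min_kS^k_\tau\ge\kappa\big)\ge\kappa.\tag{2.3}$$
By waiting for this event, and by consuming cash at a constant rate on $[0,1]$, we obtain respectively
$$v_i(\xi)\ge\kappa\,\hat v_j(|\xi|),\qquad \hat v_j\ge\kappa U.\tag{2.4}$$
Finally, if $v$ is finite, then for $m\ge1$
$$v_i(\xi)=\sup_{\mathcal A_i(\xi)}\mathbb E\Big[\int_0^{\tau_m}e^{-\rho t}U(c_t)\,dt+D_m\hat v_{J_m}(R_{\tau_m})\Big].\tag{2.5}$$
This is proved in Appendix A.

## 3. Finiteness of the value function

### 3.1 The critical exponent

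For $p\ge0$ and $1\le k\le n$, define the matrix $A^k(p)$ by
$$A^k_{ij}(p)=q_{ij}(1-\gamma^k_{ij})^p\quad(j\ne i),\qquad A^k_{ii}(p)=-\beta_i+pb_i^k+\tfrac12p(p-1)\Sigma_i^{kk}.$$
The Feynman–Kac formula gives
$$\mathbb E_i\big[e^{-\rho\tau}(S^k_\tau)^p\mathbf 1_{\{I_\tau=j\}}\big]=\lambda_j\int_0^\infty\big(e^{tA^k(p)}\big)_{ij}\,dt.\tag{3.1}$$
These moments are all finite exactly when every $A^k(p)$ is stable, meaning that its spectrum lies in the open left half-plane. Stability is an open condition, so this happens on an interval $[0,\bar p)$ with $0<\bar p\le\infty$.

Let $C$ be a communicating class of $Q$, let $p<\bar p$, and let $\pi=(\pi_i)\in\Delta^C$. The matrix
$$M^C(p,\pi)=\Big(\mathbb E_i\big[e^{-\rho\tau}(\pi_i\cdot S_\tau)^p\mathbf 1_{\{I_\tau=j\}}\big]\Big)_{i,j\in C}$$
has positive entries and is continuous in $(p,\pi)$. Let $\Lambda_C(p)$ be the maximum over $\pi$ of its spectral radius. This is a continuous function of $p$. Define
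$$p^*=\sup\{p<\bar p:\ \Lambda_C(p)<1\text{ for every class }C\}.$$
We call $p$ *admissible* if $0<p<p^*$, or if $p=p^*<\infty$ and $Q$ is irreducible.

**Lemma 3.1.**

1. For each class $C$ and $p<\bar p$, there are $\pi\in\Delta^C$ and a vector $h$, positive on $C$ and zero elsewhere, such that
$$\max_{\xi\in\Delta}\mathbb E_i\big[e^{-\rho\tau}h_{I_\tau}(\xi\cdot S_\tau)^p\big]=\Lambda_C(p)h_i,\qquad i\in C,$$
with the maximum attained at $\pi_i$.
2. We have $p^*>0$, and $\Lambda_C(p)<1$ for $p<p^*$. If $p^*<\infty$, then $p^*<\bar p$ and $\max_C\Lambda_C(p^*)=1$. If some $\Sigma_i\neq0$, then $p^*<\infty$.
3. For admissible $p$ there is $h\in(0,\infty)^d$ such that, for all $i$ and $\xi$,
$$\mathbb E_i\big[e^{-\rho\tau}h_{I_\tau}(\xi\cdot S_\tau)^p\big]\le h_i|\xi|^p.\tag{3.2}$$

**Proof.** (1) Take a maximizing $\pi$ and the Perron vector $h$ of its matrix. If one row could be improved, the new matrix $M'$ would satisfy $M'h\ge\Lambda_C(p)h$, strictly in one coordinate. Pairing with the left Perron vector of $M'$ contradicts maximality.

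(2) Clearly $\Lambda_C(0)\le\delta$. For $0<s<p$, Hölder's inequality applied with the vector $(h_i^{s/p})$ gives
$$\Lambda_C(s)\le\delta^{1-s/p}\Lambda_C(p)^{s/p}.$$
This proves the first sentence.

Suppose $\bar p<\infty$. Some $A^k(\bar p)$ is not stable. It is block triangular, so the diagonal block of some class $C$ is not stable. By Fatou's lemma, (3.1) tends to infinity as $p\uparrow\bar p$ for some $i,j\in C$. Choose $\pi_i=e_k$, and $\pi_j=e_0$ if $j\ne i$. The spectral radius is at least $(M^C_{ij}M^C_{ji})^{1/2}$, so $\Lambda_C(p)\to\infty$. The second sentence now follows by continuity. If $\Sigma_i^{kk}>0$, then $A^k_{ii}(p)>0$ for large $p$, so $\bar p<\infty$.

(3) For irreducible $Q$, use (1). Otherwise number the classes so that the chain can only move to classes of higher index. Let $h^l$ be the vector from (1) for class $l$. Since all $\Lambda_C(p)<1$, the vector $h=\sum_l\varepsilon^lh^l$ works for small $\varepsilon$. ∎

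A class is *critical* if $p^*<\infty$ and $\Lambda_C(p^*)=1$.

### 3.2 Upper bounds

For a nondecreasing function $F\ge0$, set
$$H_pF(r)=\int_1^\infty F(rs)\,s^{-p-1}ds.$$
Write $\bar R_t=\sup_{s\le t}R_s$.

**Lemma 3.2.** Let $C$ be a class or the whole of $\mathbb I_d$, and let $\chi$ be the exit time of $I$ from $C$. Let $p>0$, and let $h$ be positive on $C$, zero elsewhere, and satisfy (3.2) for $i\in C$. For any strategy starting in $C$ with wealth $r>0$, and any nondecreasing $F\ge0$,
$$\mathbb E\int_0^\chi e^{-\rho t}F(\bar R_t)\,dt\le K\,H_pF(r).\tag{3.3}$$
If $C=\mathbb I_d$ and $p\le1$, then also
$$\mathbb E\int_0^\infty e^{-\rho t}c_t\bar R_t^{\,p-1}dt\le Kr^p.\tag{3.4}$$

**Proof.** Consumption lowers wealth, and the chain cannot return to $C$. So by (3.2), $Z_m=D_mh_{J_m}R_{\tau_m}^p$ is a supermartingale.

For a stopping time $\theta$, let $E_\theta$ be the following event. The next trading time comes before $\theta+1$ and before the next switch, and each price at that time is between one half and twice its value at $\theta$. On $\{\theta<\infty\}$ we have $\mathbb P(E_\theta\mid\mathcal F_\theta)\ge\kappa$.

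Take $\theta=\inf\{t:R_t>s\}$, and modify the strategy so that it neither consumes nor trades after $\theta$. On $\{\theta<\chi\}\cap E_\theta$, the value of $Z$ at the next trading time is at least $\kappa e^{-\rho\theta}s^p$. Optional stopping gives $\mathbb E[e^{-\rho\theta};\theta<\chi]\le K(r/s)^p$. Hence
$$\mathbb E\int_0^\chi e^{-\rho t}\mathbf 1_{\{\bar R_t>s\}}\,dt\le K\min\{1,(r/s)^p\}.$$
Integration over the level sets of $F$ gives (3.3).

For (3.4), let $\bar c_m=\int_{\tau_m}^{\tau_{m+1}}c_t\,dt$. Let $R'_m=R_{\tau_{m+1}}+\bar c_m$ be the wealth that $\xi_{\tau_m}$ would have produced without consumption. Concavity gives
$$R_{\tau_{m+1}}^p\le (R'_m)^p-p(R'_m)^{p-1}\bar c_m,$$
where the last term is zero if $R'_m=0$. Using (3.2) and summing over $m$,
$$\sum_m\mathbb E\big[D_{m+1}(R'_m)^{p-1}\bar c_m\big]\le Kr^p.$$
If $\tau_m\le t<\tau_{m+1}$, then on $E_t$ we have $R'_m\le X_{\tau_m}+2|Y_t|\le3\bar R_t$ and $D_{m+1}\ge e^{-\rho(t+1)}$. The sum is therefore at least $\kappa\,\mathbb E\int_0^\infty e^{-\rho t}c_t\bar R_t^{p-1}\mathbf 1_{E_t}\,dt$. Conditioning on $\mathcal F_t$ proves (3.4). ∎

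For $0<p\le1$ and $r>0$, define
$$U_p(r)=\inf_{\eta\ge0}\Big[\eta r+\int_1^\infty\tilde U(\eta s^{p-1})\,s^{-p-1}ds\Big].$$
Note that $U_1=U$. By a change of variable, $U_p$ is finite if and only if
$$\int_1^\infty\tilde U(s^{p-1})\,s^{-p-1}ds<\infty.\tag{$T_p$}$$
Condition $(T_p)$ always holds for $p\ge1$. When $U_p$ is finite,
$$U_p(0+)=0,\qquad U_p(r)=o(r^p)\quad\text{as }r\to\infty.\tag{3.5}$$
The first assertion follows by taking $\eta$ large. For the second, the choice $\eta=\varepsilon r^{p-1}$ gives $r^{-p}U_p(r)\le\varepsilon+\int_r^\infty\tilde U(\varepsilon s^{p-1})s^{-p-1}ds$.

**Proposition 3.1.** If $p\le1$ is admissible, then $\hat v_i\le KU_p$. Consequently, if $p$ is any admissible exponent satisfying $(T_p)$, then $v$ is finite and $\hat v_i(r)=o(r^p)$.

**Proof.** Use $U(c_t)\le\tilde U(\ell_t)+\ell_tc_t$ with $\ell_t=\eta(\bar R_t/r)^{p-1}$, and apply (3.3) and (3.4). If $p>1$ is admissible, so is the exponent $1$, which gives $\hat v_i(r)=o(r)$. ∎

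### 3.3 The exact criterion

Let $C$ be a critical class and $p=p^*$, with $(\pi,h)$ from Lemma 3.1(1). Put $\pi_j=e_0$ for $j\notin C$. Consider the strategy that starts in $C$ with unit wealth, never consumes, and takes the proportions $\pi_{J_m}$ at each $\tau_m$, $m\ge0$. Let $G_m$ be its wealth at $\tau_m$. Then
$$Z_m=D_mh_{J_m}G_m^p$$
is a martingale. Let $\nu(s)=\inf\{m:G_m\ge s\}$. Expectations at $\nu(s)$ are taken over $\{\nu(s)<\infty\}$.

**Lemma 3.3.** There is $A>1$ such that, for all $i\in C$ and $s\ge1$,
$$\mathbb E_i[Z_{\nu(s)}]=h_i,\qquad \mathbb E_i[Z_{\nu(s)};\,G_{\nu(s)}<As]\ge h_i/2.$$

**Proof.** We may assume $s>1$. The equality follows from optional stopping, because $\mathbb E_i[Z_m;m<\nu(s)]\le Ks^p\delta^m\to0$. For every $u>0$,
$$\sum_m\mathbb E_i[D_m;\,J_m\in C,\ G_m\ge u]\le\frac{\mathbb E_i[D_{\nu(u)};J_{\nu(u)}\in C]}{1-\delta}\le Ku^{-p}.$$
Choose $\varepsilon>0$ with $p+\varepsilon<\bar p$. Conditioning on the step before the passage gives
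$$\mathbb E_i[Z_{\nu(s)}G_{\nu(s)}^\varepsilon]\le K\sum_m\mathbb E_i[D_mG_m^{p+\varepsilon};\,J_m\in C,\ G_m<s]\le K\int_0^su^{\varepsilon-1}du\le Ks^\varepsilon.$$
Thus $\mathbb E_i[Z_{\nu(s)};G_{\nu(s)}\ge As]\le KA^{-\varepsilon}$, and a large $A$ works. ∎

For $l\ge0$, put $\nu_l=\nu(A^l)$ and $B_l=\{\nu_l<\infty,\ J_{\nu_l}\in C,\ G_{\nu_l}<A^{l+1}\}$. Then
$$\mathbb E_i[D_{\nu_l};B_l]\ge\kappa A^{-lp},\qquad\text{and}\quad\nu_l<\nu_{l+1}\text{ on }B_l.\tag{3.6}$$

**Theorem 3.1.** Let $Q$ be irreducible. If $p^*\le1$, then
$$\kappa\,U_{p^*}(|\xi|)\le v_i(\xi)\le K\,U_{p^*}(|\xi|),\qquad\xi\ne0,$$
with constants independent of $U$. The value function is finite if $p^*\ge1$ or $(T_{p^*})$ holds. Otherwise it is infinite at every nonzero position.

**Proof.** By Proposition 3.1 and (2.4), it suffices to bound $\hat v_i$ from below when $p=p^*\le1$.

Divide the initial wealth among accounts of sizes $r_0,\dots,r_L$, each invested according to $\pi$. On $B_l$, convert account $l$ to cash at $\tau_{\nu_l}$, and consume from it at rate $r_lA^l$ until $\tau_{\nu_l+1}\wedge(\tau_{\nu_l}+1)$. By (3.6) these time intervals are disjoint, and for some $\kappa_0>0$,
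$$\hat v_i\Big(\sum_lr_l\Big)\ge\kappa_0\sum_lA^{-lp}U(r_lA^l).$$
Suppose $\hat v_i(r)<\infty$ for some $r>0$, and let $\kappa_0\eta\ge0$ be a supergradient of $\hat v_i$ at $r$. Then
$$\hat v_i(r)\ge\kappa_0\eta r+\kappa_0\sum_l\big[A^{-lp}U(r_lA^l)-\eta r_l\big].$$
Maximize over each $r_l$ and let $L\to\infty$:
$$\hat v_i(r)\ge\kappa_0\Big[\eta r+\sum_{l\ge0}A^{-lp}\,\tilde U(\eta A^{l(p-1)})\Big].$$
Since $s\mapsto\tilde U(\eta s^{p-1})$ is nondecreasing, the right side is at least $\kappa U_p(r)$. ∎

Now let $Q$ be arbitrary. The *depth* $\operatorname{dp}(C)$ of a class is the largest $l\geq0$ for which there is a path $C_1\to\dots\to C_l\to C$ of distinct classes with $C_1,\dots,C_l$ critical. Here an arrow denotes accessibility.

Let $\mathcal M_0$ be the set of finite nondecreasing functions $F\ge0$ with $F(r)=O(r^{p^*})$ at infinity. For $l\ge1$, let $\mathcal M_l$ be the set of nondecreasing $F\ge0$ with
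$$\int_1^\infty F(r)(\log r)^{l-1}r^{-p^*-1}dr<\infty.$$
These sets decrease as $l\ge0$ increases.

**Theorem 3.2.** If $p^*>1$, then $v$ is finite. If $p^*\le1$, then $v$ is finite if and only if every closed class $C$ satisfies
$$U_{p^*}\in\mathcal M_{\operatorname{dp}(C)}\ \text{ if $C$ is critical},\qquad U\in\mathcal M_{\operatorname{dp}(C)}\ \text{ otherwise}.\tag{3.7}$$

**Proof.** The first assertion follows from Proposition 3.1. Let $p=p^*\le1$ and $V_C=\max_{i\in C}\hat v_i$. Let $F_C$ be the maximum of $U$ and of all $V_{C'}$ with $C\to C'\ne C$. By (2.4), $V_C\ge\kappa F_C$.

*Step 1.* We show that, for $0<p'<\bar p$,
$$V_C\le KH_{p'}F_C\qquad\text{if }\Lambda_C(p')\le1.\tag{3.8}$$
Start in $C$ with wealth $r$. By (2.2), the utility collected before $\chi$ is at most $K\sum_{\tau_m<\chi}D_mU(R_{\tau_m})$. By conditioning (Appendix A), the expected utility collected afterwards is at most $\mathbb E[e^{-\rho\chi}F_C(R_\chi)]$. Moreover $F_C(R_\chi)\le KF_C(R_{\chi-})$. Trades and switches have bounded intensities, so the total expectation is at most
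$$KU(r)+K\,\mathbb E\int_0^\chi e^{-\rho t}F_C(R_t)\,dt.$$
Now (3.3) gives (3.8). For a noncritical class, continuity allows us to take $p'>p$.

*Step 2.* If $C$ is critical and not closed, then also
$$V_C\ge\kappa H_pF_C.\tag{3.9}$$
Indeed, fix an accessible $j\notin C$ and invest the wealth $r$ according to $\pi$. By (2.3), on $B_l$ there is conditional probability at least $\kappa$ that the trade following $\tau_{\nu_l}$ occurs within one time unit, in regime $j$, with wealth at least $\kappa rA^l$. These events are disjoint for different $l$, since the chain leaves $C$ only once. On each of them we may continue with any strategy for that wealth. Hence $V_C(r)\ge\kappa\sum_lA^{-lp}\hat v_j(rA^l)$. Together with $\hat v_j\ge\kappa U$, this gives (3.9).

*Step 3.* Fubini's theorem shows that, for $l\ge0$,
$$H_pF\in\mathcal M_l\iff F\in\mathcal M_{l+1},\qquad H_{p'}\mathcal M_l\subset\mathcal M_l\quad(p'>p).$$
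Also, $H_pF$ belongs to $\mathcal M_0$ as soon as it is finite. For a closed class, (3.7) is therefore equivalent to $V_C\in\mathcal M_{\operatorname{dp}(C)}$. This uses Theorem 3.1 if $C$ is critical and (3.8) otherwise.

Assume (3.7). If $C\to C'\ne C$, then $\operatorname{dp}(C')\ge\operatorname{dp}(C)$, strictly if $C$ is critical. Induction from the closed classes, using (3.8), gives $V_C\in\mathcal M_{\operatorname{dp}(C)}$ for every class. So $v$ is finite.

Conversely, let $v$ be finite. Every critical class has $V_C\in\mathcal M_0$, by Theorem 3.1 and (3.5), or by (3.8) and (3.9). In particular $U\in\mathcal M_0$, which settles the closed classes of depth zero. Along a path $C_1\to\dots\to C_l\to C$ as in the definition of depth, (3.9) gives successively $V_{C_2}\in\mathcal M_1,\dots,V_C\in\mathcal M_l$. ∎

**Proposition 3.2.** Let $v$ be finite. Then $\hat v_i(0+)=0$ and $\hat v_i(r)=O(r^{p^*\wedge1})$ at infinity. Moreover, every strategy satisfies
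$$\lim_{m\to\infty}\mathbb E[D_m\hat v_{J_m}(R_{\tau_m})]=0.\tag{3.10}$$

**Proof.** The growth bound was obtained above. We also bounded each $V_C$ by a finite function, either $KU_{p^*\wedge1}$ or $KH_{p'}F_C$. So (3.5) and dominated convergence give $V_C(0+)=0$, by induction from the closed classes.

Let $v^\varepsilon$ be the value function for $U^\varepsilon(c)=\min\{U(c),\varepsilon c\}$. The upper bounds and (2.5) use neither differentiability nor the Inada condition at zero, so they apply to $U^\varepsilon$. As $\varepsilon\downarrow0$, the function $U^\varepsilon$ decreases to zero, and so does its conjugate on $(0,\infty)$. The same induction gives $v^\varepsilon\downarrow0$.

Since $U\le\tilde U(\varepsilon)+U^\varepsilon$, formula (2.5) for $v^\varepsilon$ bounds the expectation in (3.10) by $\delta^m\tilde U(\varepsilon)/\rho+v_i^\varepsilon(\xi)$. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

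**Remark 3.1.** For $U(c)=c^p/p$ with $0<p<1$, the value function is finite exactly when $p<p^*$. This is strictly weaker than the condition $\rho>k(p)$ of [7].

To see this, take $n=d=1$, $0<b<(1-p)\sigma^2$ and $\rho=k(p)=pb^2/(2(1-p)\sigma^2)$. For a buy-and-hold portfolio with risky proportion $z_t$, the process $e^{-\rho t}R_t^p$ has relative drift
$$-\tfrac12p(1-p)\sigma^2\Big(z_t-\frac b{(1-p)\sigma^2}\Big)^2,$$
which is negative almost everywhere. Hence $\Lambda_{\{1\}}(p)<1$, and by continuity this persists for slightly smaller $\rho$. For these discount rates the illiquid value is finite although Merton's value is infinite.

**Remark 3.2.** Let $p^*<1$ and $U(c)\sim c^{p^*}(\log c)^{-\alpha}$ at infinity. For an irreducible chain, $v$ is finite if and only if $\alpha>1-p^*$. If there is a single critical class and it is not closed, the condition is $\alpha>1$. So the exponent $p^*$ alone does not determine which utilities give a finite value.

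## 4. Dynamic programming and classification of viscosity solutions

Let
$$\mathcal L_i=\sum_kb_i^ky_k\partial_{y_k}+\frac12\sum_{k,l}\Sigma_i^{kl}y_ky_l\partial^2_{y_ky_l}.$$
For a $d$-tuple $g$ of continuous functions on $\mathbb R_+$, consider the system
$$\beta_iw_i-\mathcal L_iw_i-\tilde U(\partial_xw_i)=\sum_{j\ne i}q_{ij}w_j(x,\Gamma_{ij}y)+\lambda_ig_i(|\xi|),\qquad x>0.\tag{$E_g$}$$
We use viscosity solutions in the form of [7, Appendix B]. A continuous $w$ on $\mathbb R_+^{1+n}$ is a subsolution if "$\le$" holds at every point with $x>0$ where $w_i-\varphi$ has a local maximum relative to $\mathbb R_+^{1+n}$. Here $\varphi\in C^2$, and the derivatives of $w_i$ are replaced by those of $\varphi$. Supersolutions are defined with minima and "$\ge$".

Put $(Pg)_i(\xi)=\mathbb E_i[e^{-\rho\tau}g_{I_\tau}(\xi\cdot S_\tau)]$.

**Definition 4.1.** A *solution of the HJB system* is a viscosity solution $w$ of $(E_{\hat w})$ such that
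$$w_i(0,y)=(P\hat w)_i(0,y)\quad\text{for all }i,y.\tag{4.1}$$

For $n=1$ these are the equation and boundary condition of [7]. At $y=0$, (4.1) forces $w_i(0)=0$.

Let $\mathcal G$ be the set of $d$-tuples of continuous nondecreasing functions with $|g_i(r)|\le K(1+r^p)$ for some $p<\bar p$. For $g\in\mathcal G$, or for continuous $g\ge0$, define
$$(\mathcal Bg)_i(\xi)=\sup_{\mathcal A_i(\xi)}\mathbb E\Big[\int_0^\tau e^{-\rho t}U(c_t)\,dt+e^{-\rho\tau}g_{I_\tau}(R_\tau)\Big],\qquad\mathcal Tg=\widehat{\mathcal Bg}.$$
A *face* is a set $\{x>0,\ y_k>0\text{ for }k\in L,\ y_k=0\text{ for }k\notin L\}$, with $L\subset\{1,\dots,n\}$. The open orthant is one of the faces. On a face, $\mathcal L_i$ involves only tangential derivatives.

**Proposition 4.1.** Let $g\in\mathcal G$ and $u=\mathcal Bg$.

1. The function $u$ is continuous and nondecreasing in each variable. For $t>0$,
$$Pg\le u\le Pg+U(\rho x)/\rho,\tag{4.2}$$
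$$u_i(x+t,y)-u_i(x,y)\ge\kappa\,t\,U'(2x+t).\tag{4.3}$$
2. The function $u$ is a viscosity solution of $(E_g)$, and so is its restriction to each face.
3. Let $w'$ be a subsolution and $w''$ a supersolution of $(E_g)$, with $w'\le w''$ on $\{x=0\}$. If $w'-w''\le K(1+x+|\xi|^p)$ for some $p\in[0,\bar p)$, then $w'\le w''$.
4. Every supersolution of $(E_g)$ is nondecreasing in $x$. This holds for any continuous $g$.

**Proof.** See Appendix B. ∎

**Lemma 4.1.**

1. If $g\in\mathcal G$ and $\mathcal Tg=g$, then $\mathcal Bg$ solves the HJB system.
2. Every nonnegative solution satisfies $w\ge\mathcal B\hat w$. Every solution with $|w|\le K(1+|\xi|^p)$ for some $p\in[0,\bar p)$ satisfies $w=\mathcal B\hat w$.
3. Let $p$ be admissible. Two fixed points $g,g'\in\mathcal G$ of $\mathcal T$ with $g-g'=o(r^p)$ are equal.

**Proof.** (1) follows from Proposition 4.1(2) and (4.2).

(2) By Proposition 4.1(4), $\hat w$ is nondecreasing. If $w\ge0$, it is a supersolution of $(E_{\hat w\wedge k})$ for every $k>0$. Comparison gives $w\ge\mathcal B(\hat w\wedge k)$, and we let $k\to\infty$. Under the growth condition we have $\hat w\in\mathcal G$, and comparison applies to $w$ and $\mathcal B\hat w$ in both directions.

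(3) Take $h$ from (3.2) and $\varepsilon>0$. The number
$$M=\sup_{i,r}\big(g_i(r)-g_i'(r)-\varepsilon h_ir^p\big)^+$$
is finite. By (3.2),
$$g_i(r)-g_i'(r)=(\mathcal Tg)_i(r)-(\mathcal Tg')_i(r)\le\delta M+\varepsilon h_ir^p.$$
Thus $M\le\delta M$, so $M=0$. Let $\varepsilon\to0$, and exchange $g$ and $g'$. ∎

**Theorem 4.1.** Let the generator and the volatilities be arbitrary.

1. The HJB system has a nonnegative solution if and only if $v$ is finite. In that case $v$ is the smallest nonnegative solution.
2. If $p$ is admissible and $(T_p)$ holds, then $v$ is the only solution, of any sign, with $|w|=o(|\xi|^p)$ at infinity.

**Proof.** If $v$ is finite, then $\hat v\in\mathcal G$ by Proposition 3.2, and $v=\mathcal B\hat v$ by (2.5). So $v$ is a solution.

If $w\ge0$ is a solution, the inequality $w\ge\mathcal B\hat w$ makes
$$\int_0^{\tau_m}e^{-\rho t}U(c_t)\,dt+D_mw_{J_m}(\xi_{\tau_m})$$
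a supermartingale under every strategy. Hence $w\ge v$, which proves (1). Part (2) follows from Proposition 3.1 and Lemma 4.1(2),(3). ∎

**Remark 4.1.** Assume the hypotheses of [7]: $n=1$, $U(c)\le Kc^p$ with $p<1$, and $\rho>k(p)$. By [7, Lemma 3.1], $e^{-k(p)t}R_t^p$ is a supermartingale. Hence $p<\bar p$ and all row sums of $M^C(p,\pi)$ are less than one, so $p<p^*$. Every $p'\in(p,p^*\wedge1)$ satisfies $(T_{p'})$, with $U_{p'}(r)\le Kr^p$. Thus Proposition 3.1 and Theorem 4.1(2) contain [7, Theorem 4.1].

We now drop all growth conditions. In the next theorem, $(\pi,h)$ is given by Lemma 3.1(1) at $p=p^*$, and
$$\Phi_i(\xi)=\mathbb E_i\big[e^{-\rho\tau}h_{I_\tau}(\xi\cdot S_\tau)^{p^*}\big],\qquad\text{so that}\quad\hat\Phi_i(r)=h_ir^{p^*}.$$

**Theorem 4.2.** Let $Q$ be irreducible, the market nondegenerate, and $v$ finite. For each $a\ge0$ there is exactly one nonnegative solution $v^a$ of the HJB system with
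$$\lim_{r\to\infty}\frac{\hat v^a_i(r)}{h_ir^{p^*}}=a\quad\text{for all }i.$$
It satisfies $\max(v,a\Phi)\le v^a\le v+a\Phi$. There are no other nonnegative solutions. In particular, $v=v^0$ is the unique solution in the class $o(|\xi|^{p^*})$, and uniqueness fails in the class $O(|\xi|^{p^*})$.

**Proof.** Write $p=p^*$, which is finite by Lemma 3.1. By Theorem 3.1 and Proposition 3.1, $(T_p)$ holds and $\hat v=o(r^p)$.

*Step 1: existence.* Let $g^0=\max(\hat v,a\hat\Phi)$ and $\bar g=\hat v+a\hat\Phi$. Since $\mathcal B\hat v=v$ and $P\hat\Phi=\Phi$,
$$\mathcal Bg^0\ge\max(v,a\Phi),\qquad\mathcal B\bar g\le v+a\Phi.$$
So $\mathcal T^mg^0$ increases to a nondecreasing limit $g\le\bar g$. The inequality
$$g(kr)\le k^{p\vee1}g(r),\qquad k\ge1,\tag{4.4}$$
holds for $g^0$, is preserved by $\mathcal T$, and passes to the limit. It makes $g$ continuous on $(0,\infty)$. Continuity at zero follows from $0\le g\le\bar g$. Thus $g\in\mathcal G$, and monotone convergence gives $\mathcal Tg=g$. The function $v^a=\mathcal Bg$ has the required properties. It is unique by Lemma 4.1.

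*Step 2: a hitting estimate.* Let $\mathbb Q_i$ be the law of the chain $(J_m,G_m)$ tilted by the martingale $Z_m/h_i$ of Section 3.3. By Lemma 3.3, $\nu(s)$ is finite $\mathbb Q_i$-a.s. and $\mathbb Q_i(G_{\nu(s)}<As)\ge1/2$. We claim that for each $k>1$ there is $\kappa_k>0$ with
$$\mathbb Q_i\big(J_m=j\text{ and }s\le G_m\le ks\text{ for some }m\big)\ge\kappa_k\tag{4.5}$$
for all $i,j$ and all $s\ge A$.

Some $\pi_l$ differs from $e_0$, since otherwise the spectral radius would be at most $\delta$. Given $(I,N)$, the vector of log stock prices at $\tau$ is a nondegenerate Gaussian. So from any state $l$ with $\pi_l\ne e_0$, the pair $(J_1,G_1)$ charges $\{j\}\times O$ for every $j$ and every nonempty open $O\subset(1,\infty)$. From a state with $\pi_i=e_0$, the chain moves to such an $l$ with positive probability and with $G_1=1$.

Hence from any state, the probability of visiting $\{j\}\times[z,kz]$ within two steps is positive. It is bounded below uniformly in $z\in[1,A]$, because each of these intervals contains one of finitely many fixed open intervals. With probability at least $1/2$ we have $s/G_{\nu(s/A)}\in(1,A]$. The Markov property gives (4.5).

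*Step 3: every solution has a limit.* Let $w\ge0$ be a solution, and put $u_i(r)=\hat w_i(r)/(h_ir^p)$. Since $w\ge\mathcal B\hat w\ge P\hat w$, the process $u_{J_m}(rG_m)$ is a nonnegative $\mathbb Q_i$-supermartingale. Set
$$a=\liminf_{r\to\infty}\min_ju_j(r).$$
Stopping at $\nu(s)$ and letting $s\to\infty$ shows that $u_i(r)\ge a$ for all $i,r$. So $a=\inf_{i,r}u_i(r)<\infty$.

Since $\hat w_j$ is nondecreasing, $u_j\ge k^{-p}u_j(rs)$ on $[rs,krs]$. Stop the nonnegative supermartingale $u_{J_m}(rG_m)-a$ at the first visit described in (4.5). This gives
$$u_i(r)-a\ge\kappa_k\big(k^{-p}u_j(rs)-a\big),\qquad s\ge A.$$
Let $s\to\infty$, and then take the infimum over $(i,r)$. We obtain $\limsup u_j\le k^pa$ for every $k>1$. Hence $u_j\to a$ for every $j$, and $w=v^a$ by Step 1. ∎

## 5. The case of nondegenerate volatility

In this section $Q$ is again arbitrary.

### 5.1 Regularity results

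We use the following interior estimate for convex parabolic equations, due to Wang [16, Sections 1 and 4] and based on the Evans–Krylov theorem. The time variable is $x$.

> Let $F(M,\zeta)$ be defined for symmetric matrices $M$ and for $\zeta=(x,z)$ in a cylinder. Assume that $F$ is convex and uniformly elliptic in $M$, that $|F(0,\zeta)|\le K$, and that
> $$|F(M,\zeta)-F(M,\zeta')|\le K(1+\|M\|)\|\zeta-\zeta'\|.$$
> Then every bounded continuous viscosity solution of $\partial_xu=F(D_z^2u,x,z)$ belongs to $C^{1+\alpha/2,\,2+\alpha}$ on smaller cylinders. The exponent $\alpha\in(0,1)$ depends only on the dimension and the ellipticity constants. The norm is bounded in terms of these data, $K$, the cylinders and $\sup|u|$.

**Theorem 5.1.** Let the market be nondegenerate and $v$ finite.

1. On each face, $v_i$ is $C^1$ in $x$ and $C^2$ in the nonzero stock holdings, with jointly continuous derivatives, and the HJB system holds pointwise. If $Q$ is irreducible, the same is true of every nonnegative solution.
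2. The derivative $\partial_xv_i$ is continuous on $\{x>0\}$, and $\partial_xv_i\ge\kappa U'(2x)$. For $r>0$, every maximizer of $v_i$ on $r\Delta$ has positive cash. The function $\hat v_i$ is $C^1$ on $(0,\infty)$, with locally Hölder derivative.
3. If $U\in C^2(0,\infty)$ and $U''<0$, then $v_i\in C^2((0,\infty)^{1+n})$.

**Proof.** (1) Let $w$ be $v$ or one of the $v^a$. Fix $i$ and a face, and put $u=w_i$. Let $f$ be the right side of $(E_{\hat w})$.

Both $u$ and $f$ are nonnegative and nondecreasing in each variable. By concavity or by (4.4), there is $s\ge1$ such that $u(k\xi)\le k^su(\xi)$ for $k\ge1$, and likewise for $f$. Use the coordinates $x$ and $z_k=\log y_k$, $k\in L$. These properties make $u$ and $f$ bounded and Lipschitz on every region
$$0<x_0\le x\le x_1,\qquad|y|\le y_*.\tag{5.1}$$
By (4.3), the difference quotients of $u$ in $x$ on this region lie in an interval $[\ell_0,\ell_1]\subset(0,\infty)$. So does the $x$-derivative of any test function touching $u$ at an interior point.

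On $[\ell_0,\ell_1]$ the function $-\tilde U$ is concave, with slopes bounded above and bounded away from zero. Extend it affinely to a concave increasing bi-Lipschitz bijection of $\mathbb R$. Its inverse $\Theta$ is convex, increasing and bi-Lipschitz. By Proposition 4.1(2), $u$ is a viscosity solution of
$$\partial_xu=\Theta\Big(\tfrac12\operatorname{tr}(\Sigma D_z^2u)+\mu\cdot D_zu+f-\beta_iu\Big).\tag{5.2}$$
Here $\Sigma$ is the principal submatrix of $\Sigma_i$ indexed by $L$, and $\mu_k=b_i^k-\Sigma_i^{kk}/2$. If $L$ is empty, (5.2) is an ordinary differential equation with Lipschitz right side, and $u$ is $C^{1,1}$.

Otherwise, work on a cylinder with base $\{\|z-\bar z\|<1\}$. Set
$$\omega=\Sigma^{-1}\mu,\qquad e(z)=\exp(\omega\cdot(z-\bar z)),\qquad\bar f=f-(\beta_i+\tfrac12\omega\cdot\mu)u.$$
The function $\bar u=e\,u$ solves
$$\partial_x\bar u=e(z)\,\Theta\Big(\frac{\operatorname{tr}(\Sigma D_z^2\bar u)}{2e(z)}+\bar f(x,z)\Big).$$
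We regard $\bar f$ as a given Lipschitz function. The right side then satisfies the hypotheses of Wang's theorem, which proves (1).

The constants do not depend on the location of the cylinder within a region (5.1). Since there are finitely many faces, $\partial_xu$ is $\alpha/2$-Hölder in $x$, uniformly on each region (5.1).

(2) The derivative $\partial_xv_i$ exists at every point with $x>0$. It is continuous there because $v_i$ is continuous and concave in $x$. The lower bound follows from (4.3). For $y\ne0$ and small $\varepsilon$, concavity and (4.3) give
$$v_i(\varepsilon|y|,(1-\varepsilon)y)\ge(1-\varepsilon)v_i(0,y)+\kappa\varepsilon|y|\,U'(\varepsilon|y|)>v_i(0,y).$$
So maximizers have positive cash.

For $r$ in a compact subset of $(0,\infty)$, the maximizers $\xi^*$ therefore form a compact subset of $\{x>0\}$. The uniform Hölder bound gives, for small $|t|$,
$$\hat v_i(r+t)\ge v_i(\xi^*+te_0)\ge\hat v_i(r)+t\,\partial_xv_i(\xi^*)-K|t|^{1+\alpha/2}.$$
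Since $\hat v_i$ is concave, it is differentiable with $\hat v_i'(r)=\partial_xv_i(\xi^*)$. For small $t>0$,
$$\hat v_i'(r)\ge\hat v_i'(r+t)\ge\frac{\hat v_i(r+2t)-\hat v_i(r+t)}t\ge\hat v_i'(r)-Kt^{\alpha/2}.$$

(3) Take $u=v_i$. By (1) and (2), $\partial_xf$ is locally Hölder. Let $u^t$ and $f^t$ be the difference quotients in $x$ with step $t$. Since $\tilde U'=-(U')^{-1}$,
$$m^t\,\partial_xu^t-\mathcal L_iu^t+\beta_iu^t=f^t,$$
where
$$m^t=\int_0^1(U')^{-1}\big(s\,\partial_xu(x+t,y)+(1-s)\,\partial_xu(x,y)\big)\,ds.$$
Locally and uniformly in small $t$, the coefficient $m^t$ is bounded away from zero, $m^t$ and $f^t$ are bounded in a Hölder norm, and $u^t$ is bounded. The interior Schauder estimate for linear parabolic equations [12, Chapter IV] bounds $u^t$ in $C^{1+\alpha'/2,\,2+\alpha'}_{\rm loc}$ for some $\alpha'>0$. Letting $t\to0$ shows that $\partial_xu$ is $C^1$ in all variables. With (1), this proves (3). ∎

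### 5.2 Verification theorem

For strictly concave $U$, define
$$c_i^*(x,y)=(U')^{-1}\big(\partial_xv_i(x,y)\big)\quad(x>0),\qquad c^*_i(0,y)=0.$$

**Theorem 5.2.** Let the market be nondegenerate, $v$ finite and $U$ strictly concave. Then $v_i$ is strictly concave, so it has a unique maximizer $\xi_i^*(r)$ on $r\Delta$. For every initial state, the rules
$$c_t=c^*_{I_t}(\xi_t),\qquad\xi_{\tau_m}=\xi^*_{J_m}(R_{\tau_m})\quad(m\ge1)$$
define a pathwise unique admissible strategy. It is the only optimal strategy, up to null sets. If the initial cash is positive, then almost surely $X_t>0$ for all $t$.

**Proof.** Until Step 3, let $\xi_i^*$ be any Borel selection of maximizers.

*Step 1: the closed-loop equation.* By Theorem 5.1(2), $c_i^*$ is continuous on $\mathbb R_+^{1+n}$. By concavity it is nondecreasing in $x$. Between trades, $Y$ does not depend on consumption, and $X$ must solve
$$\dot X_t=-c^*_{I_t}(X_t,Y_t).$$
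Extend $c_i^*$ by zero to $x<0$. Peano's theorem, applied between switches, gives a nonnegative nonincreasing solution. The squared difference of two solutions is nonincreasing, so the solution is unique. It is therefore the limit of its Euler approximations, and hence adapted. Repeating this after each trade defines the strategy.

*Step 2: optimality.* We first show that the strategy attains the supremum in $v=\mathcal B\hat v$. This is clear if $x=0$. Let $x>0$, and let $(X,Y)$ be the solution from Step 1 with no trades. Let $\theta_k$ be the minimum of $k$ and the first time at which $X\le1/k$ or a nonzero stock holding leaves $(1/k,k)$.

Before $\theta_k$ the state stays in a compact subset of one face. Since $X$ has finite variation, the regularity in Theorem 5.1(1) suffices for Itô's formula. The HJB system and the identity $U(c^*)-c^*\partial_xv=\tilde U(\partial_xv)$ give
$$v_i(\xi)=\mathbb E\Big[\int_0^{\tau\wedge\theta_k}e^{-\rho t}U(c_t)\,dt+\mathbf 1_{\{\tau\le\theta_k\}}e^{-\rho\tau}\hat v_{I_\tau}(R_\tau)+\mathbf 1_{\{\theta_k<\tau\}}e^{-\rho\theta_k}v_{I_{\theta_k}}(\xi_{\theta_k})\Big].$$
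Apply (4.2) to the last term and use the strong Markov property:
$$v_i(\xi)\le\mathbb E\Big[\int_0^\tau e^{-\rho t}U(c_t)\,dt+e^{-\rho\tau}\hat v_{I_\tau}(X_{\tau\wedge\theta_k}+|Y_\tau|)+\mathbf 1_{\{\theta_k<\tau\}}\frac{U(\rho X_{\theta_k})}\rho\Big].$$
If $X_\tau>0$, then $\theta_k>\tau$ for large $k$. If $X_\tau=0$, then $X_{\tau\wedge\theta_k}\to0$. The middle term is dominated by the integrable variable $e^{-\rho\tau}\hat v_{I_\tau}(\xi\cdot S_\tau)$. Letting $k\to\infty$ proves attainment.

After each trade the position maximizes $v_{J_m}$. Iteration therefore shows that the strategy attains the supremum in (2.5) for every $m$. By (3.10), it is optimal.

*Step 3: uniqueness.* Suppose $v_i$ is affine on a segment $[\xi,\xi']$. The average of optimal strategies for the endpoints is then optimal for the midpoint. By strict concavity of $U$, the two consumption processes agree, so $v_i(\xi)=v_i(\xi')$.

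If $\hat v_i$ were affine on an interval, this would apply to the segment joining maximizers at its ends. That is impossible, because $\hat v_i$ is strictly increasing by (4.3). So every $\hat v_i$ is strictly concave.

Return to the segment $[\xi,\xi']$. Formula (2.5) with $m=1$ now forces the two wealths at $\tau$ to agree, so $(\xi-\xi')\cdot S_\tau=0$ almost surely. Nondegeneracy gives $\xi=\xi'$. Thus $v_i$ is strictly concave.

All optimal strategies from a given state have the same consumption. By conditioning at $\tau_m$ and (2.5), each of them satisfies $v_{J_m}(\xi_{\tau_m})=\hat v_{J_m}(R_{\tau_m})$. By induction on $m$, their trades agree too.

*Step 4: positivity of cash.* Let $x>0$. An extra amount $\varepsilon$ of cash finances the additional consumption $\varepsilon e^{-t}$. Hence
$$v_i(x+\varepsilon,y)-v_i(x,y)\ge\mathbb E\int_0^\infty e^{-\rho t}\big[U(c_t+\varepsilon e^{-t})-U(c_t)\big]dt.$$
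Divide by $\varepsilon$ and apply Fatou's lemma:
$$\mathbb E\int_0^\infty e^{-(\rho+1)t}U'(c_t)\,dt\le\partial_xv_i(\xi)<\infty.$$
So almost surely $c_t>0$ for almost every $t$. If $X$ vanished at some time, consumption would vanish from then until the next trade, a contradiction. ∎

## 6. Conclusion

The exponent $p^*$ and the arrangement of the critical classes determine exactly which utilities give a finite value. In a nondegenerate market, finiteness is enough for classical solvability and, with strictly concave utility, for a unique optimal feedback. The classification of all nonnegative solutions uses both irreducibility and nondegeneracy. Without these assumptions we have proved minimality and the uniqueness statement of Theorem 4.1, but we have not described the whole solution set.

## Appendix A: Dynamic programming

We follow the scheme of [7, Appendix A]. Up to null sets, a strategy is a nonanticipative Borel functional of $(W,I,N)$. Freeze the path up to a stopping time $\theta$. By the strong Markov property, for almost every frozen path the remainder is an admissible strategy for $(I_\theta,\xi_\theta)$. Its conditional payoff is therefore at most the corresponding value. We call this *conditioning*. In the other direction, countably many strategies can be pasted at $\theta$ along an $\mathcal F_\theta$-measurable partition.

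**Proof of (2.5).** Conditioning gives "$\le$". Fix $k>1$. For each regime $j$ and each $l\in\mathbb Z$, choose a position of wealth $k^l$ and a strategy with payoff at least $\hat v_j(k^l)/k$. Use them from $\tau_m$ on when $J_m=j$ and $k^l\le R_{\tau_m}<k^{l+1}$, keeping the surplus in cash. The continuation payoff is at least $\hat v_j(R_{\tau_m})/k^2$. Let $k\downarrow1$. ∎

**Lemma A.1.** Let $g\in\mathcal G$ and $u=\mathcal Bg$. Then $u$ is continuous. Let $f_i$ be the right side of $(E_g)$ evaluated at $u$. Consider the dynamics with the regime frozen at $i$ and no trades, and $W$-progressive controls $c\ge0$ with $\int_0^\infty c_t\,dt\le x$. For bounded stopping times $\theta$ of $W$, which may depend on $c$,
$$u_i(\xi)=\sup_c\mathbb E\Big[\int_0^\theta e^{-\beta_it}\big(U(c_t)+f_i(\xi_t)\big)dt+e^{-\beta_i\theta}u_i(\xi_\theta)\Big].\tag{A.1}$$

**Proof.** In the definition of $\mathcal Bg$, write $c=x\phi$ with $\int_0^\tau\phi_t\,dt\le1$. The set of such $\phi$ does not depend on $\xi$. By subadditivity of $U$ and (2.2), the payoffs of the same $\phi$ from $\xi$ and $\xi'$ differ by at most
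$$\frac{U(\rho|x-x'|)}\rho+\mathbb E_i\Big[e^{-\rho\tau}\sup_{0\le s\le1}\big|g_{I_\tau}((sx,y)\cdot S_\tau)-g_{I_\tau}((sx',y')\cdot S_\tau)\big|\Big].$$
By dominated convergence, this tends to zero as $\xi'\to\xi$. So the payoffs are equicontinuous and $u$ is continuous. Moreover, for each $\varepsilon>0$ the state space has a countable Borel partition such that a single $\phi$ is $\varepsilon$-optimal on each cell.

Let $\vartheta$ be the first jump time of $(I,N)$. It is independent of $W$. It is a trade with rate $\lambda_i$ and a switch to $j$ with rate $q_{ij}$. Before $\vartheta$, any control agrees with a $W$-progressive one, whose total consumption is at most $x$ because $\vartheta$ is unbounded. Conditioning at $\theta\wedge\vartheta$ gives one inequality, and pasting the controls $\phi$ at that time gives the other. Integrating out the time and type of the jump yields (A.1). ∎

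## Appendix B: Viscosity property and comparison

We prove the four parts of Proposition 4.1.

**Part 1.** Continuity is in Lemma A.1, and monotonicity follows from that of $g$. Zero consumption and (2.2) give (4.2).

For (4.3), we argue as in [7, Lemma 3.2]. Use the extra cash $t$ to raise the consumption rate by $t$ on $[0,1\wedge\tau]$. On $\{\tau>1\}$, the original rate is at most $2x$ on a subset of $[0,1]$ of measure at least $1/2$. The expected gain is therefore at least $\frac12e^{-\rho}\,\mathbb P_i(\tau>1)\,t\,U'(2x+t)$.

**Part 2.** Let $\varphi$ touch $u_i$ from below at $\bar\xi$, with $\bar x>0$. In (A.1), use a constant rate $c$ until the minimum of $t$ and the exit time from a small ball. Apply Itô's formula, divide by $t$, and let $t\to0$. This gives
$$\beta_iu_i-\mathcal L_i\varphi-f_i\ge U(c)-c\,\partial_x\varphi\quad\text{at }\bar\xi.$$
The supremum over $c$ is the supersolution inequality.

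Now let $\varphi$ touch $u_i$ from above at $\bar\xi$. We may assume that the contact is strict. By (4.3), $\partial_x\varphi(\bar\xi)>0$, so $\tilde U(\partial_x\varphi)$ is continuous near $\bar\xi$. Suppose the subsolution inequality fails. Then there are $\varepsilon>0$ and a small ball, relative to the orthant, on which
$$\beta_i\varphi-\mathcal L_i\varphi-\tilde U(\partial_x\varphi)-f_i\ge\varepsilon,$$
and on whose relative boundary $u_i\le\varphi-\varepsilon$. Let $\theta$ be the minimum of $1$ and the exit time from this ball. By Itô's formula, every payoff in (A.1) is at most
$$u_i(\bar\xi)-\varepsilon\,\mathbb E\Big[\int_0^\theta e^{-\beta_it}dt+e^{-\beta_i\theta}\mathbf 1_{\{\theta<1\}}\Big]\le u_i(\bar\xi)-\varepsilon e^{-\beta_i}.$$
This contradicts (A.1). The state stays in its initial face until $\theta$, so both arguments also apply to test functions on that face.

**Part 3.** Choose $s\in(p,\bar p)$. The vectors
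$$\eta^k=-A^k(s)^{-1}\mathbf 1=\int_0^\infty e^{tA^k(s)}\mathbf 1\,dt$$
have positive entries. Set
$$\Psi_i(\xi)=K_0+(1+x)^2+\sum_k\eta_i^k(1+y_k)^s.$$
Consider the linear expression $\beta_i\Psi_i-\mathcal L_i\Psi_i-\sum_{j\ne i}q_{ij}\Psi_j(x,\Gamma_{ij}y)$. The $k$-th summand contributes a continuous function of $y_k$ that is asymptotic to $y_k^s$, and hence bounded below. The first two terms contribute at least $(\rho+\lambda_i)K_0$. So the expression is nonnegative for large $K_0$.

Since $\partial_x\Psi\ge2$ and $\tilde U$ is nonincreasing, $w^\varepsilon=w''+\varepsilon\Psi$ is a supersolution. Since $\tilde U=\infty$ on $(-\infty,0)$, every subjet of $w^\varepsilon_i$ at a point with $x>0$ has $x$-component at least $2\varepsilon$.

Suppose $M=\sup(w'-w^\varepsilon)>0$. By the growth and boundary assumptions, it is attained at some $(i,\bar\xi)$ with $\bar x>0$. In a compact neighbourhood of $(\bar\xi,\bar\xi)$, maximize
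$$w'_i(\xi)-w_i^\varepsilon(\xi')-\tfrac m2\|\xi-\xi'\|^2-\|\xi-\bar\xi\|^4.$$
The maximizers satisfy $\xi_m,\xi'_m\to\bar\xi$ and $m\|\xi_m-\xi'_m\|^2\to0$.

Apply the theorem on sums [2, Theorem 3.2], which is valid on locally compact sets. The $x$-components of the two limiting jets differ by $o(1)$, and they are at least $\varepsilon$ for large $m$. The function $\tilde U$ is Lipschitz on $[\varepsilon/2,\infty)$. So the viscosity inequalities hold for these jets, and the two $\tilde U$ terms differ by $o(1)$.

The coefficients $\operatorname{diag}(y)b_i$ and $\operatorname{diag}(y)\sigma_i$ are Lipschitz. The difference of the $\mathcal L_i$ terms is therefore at most $Km\|\xi_m-\xi'_m\|^2+o(1)$. Subtracting the two inequalities and letting $m\to\infty$ gives
$$\beta_iM\le\sum_{j\ne i}q_{ij}M.$$
This is impossible, since $\rho+\lambda_i>0$. Hence $w'\le w^\varepsilon$, and we let $\varepsilon\to0$.

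**Part 4.** Suppose a supersolution satisfies $w_i(x_1,\bar y)>w_i(x_2,\bar y)$ with $0<x_1<x_2$. Minimize
$$w_i(x,y)+\frac\varepsilon{x_2+1-x}+\frac{\|y-\bar y\|^2}\varepsilon$$
over $x_1\le x<x_2+1$, $y\ge0$ and $\|y-\bar y\|\le1$. For small $\varepsilon$, a minimizer has $x>x_1$ and $\|y-\bar y\|<1$. There $w_i$ is touched from below by a test function with negative $x$-derivative. The term $\tilde U$ is then infinite, which contradicts the supersolution inequality. Continuity extends the monotonicity to $x=0$. ∎
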